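# Selecting among derivative estimators of any order in varying coefficient models: optimal rates for Hölder designs with enough covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well $n$ hold-out observations can select among $M$ arbitrary bounded estimators of the coefficient functions when the loss is the $L_2$ error of their derivatives of order $\nu$. The index has dimension $d$, the covariates are bounded, the coefficients are $s$-Hölder, and the unknown design matrix function is nondegenerate and $\alpha$-Hölder, with $0<\alpha<\nu<s$. Put $\rho=1-\alpha/\nu$. For each fixed $\theta>0$, we construct a selector whose error is at most $1+\theta$ times that of the best candidate, plus a term of order
$$\max_{m\ge0}\left(\frac{\log M}{n^{m+1}}\right)^{\frac{s-\nu}{2s+d(\rho+\cdots+\rho^m)}}.$$
Every $m$ is the maximizer for some parameter values. For $\log_2M\le n^{d/(2s+d)}$, this term is optimal if the errors are only required to be orthogonal to the covariates given the index and the number of covariates exceeds an explicit bound. For errors with conditional mean zero, it is optimal for any number of covariates in the phases $m\le1$, which include all $\alpha\ge\nu/2$. In the later phases, its exponent for fixed $M$ is optimal in the limit of many covariates. Adapting to $s$ adds $\log\log n$ to $\log M$.

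**Keywords:** varying coefficient model; derivative estimation; tuning parameter selection; oracle inequality; minimax lower bound

**Mathematics Subject Classification:** 62G05, 62G08, 62C20

## 1. Introduction

Varying coefficient models allow the slopes of a linear regression to depend on an index variable. Hastie and Tibshirani [1] fitted them by splines, and Fan and Zhang [2] gave a two-step method for coefficients of unequal smoothness. Huo, Wang and Zhou [3] recently estimated first and second derivatives of the coefficients by weighted difference quotients of a two-step fit. They stress that parameters tuned for the functions can serve the derivatives poorly, and they choose their span by minimizing an estimated upper bound on the error. They also suggest that a more accurate pilot fit could give more accurate derivatives.

Behind this lies a general question: how well can data tell us which derivative estimate is best? Prediction error cannot do so. For a scalar regression function $a$ and small $t$, it prefers $a+t\sin(u/t^2)$ to $a+2t$, although only the second has the correct derivative.

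In nonparametric regression, criteria for tuning particular derivative estimators were developed by Rice [4], Müller et al. [5], Charnigo et al. [6], Henderson et al. [7], and Liu and De Brabanter [8]. Comte and Marie [9] constructed an adaptive projection estimator. Klyne and Shah [10] obtained consistent derivatives by resmoothing a general regression fit. These results do not determine the cost of comparing arbitrary candidates.

For prediction loss, that cost is the aggregation rate $\sqrt{\log M/n}$ of Tsybakov [11]. Goldenshluger [12] treated $L_q$ losses by pairwise comparisons, and oracle inequalities for inverse problems with a known operator appear in [13, 14]. Our problem has an additional difficulty. Oscillations of an unknown design can make a slowly varying error look like a rapidly varying one, and derivative loss weighs the two very differently. The closest work on such design effects concerns functionals, variances and treatment effects [15–19].

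We give a selector for every derivative order, together with lower bounds that match it under the conditions in the abstract. The answer is governed by groups of observations lying at distances $h^\rho,h^{\rho^2},\dots,h^{\rho^m}$ from one observation, where $h$ is the resolution of the comparison. The size of the relevant group is unbounded over the parameter range, so the rate has infinitely many phases.

Several tools are borrowed. Our estimator is related to the truncated higher-order expansions of Robins et al. [15], and it is organized like a multilevel Picard iteration [20]. Adaptation uses the Goldenshluger–Lepski rule [21]. The first lower bound builds on the cellwise mixtures of [16], and the second is in the spirit of the interpolation construction of Aronow and Lopatto [17]. The geometric sequence of scales, in both the upper and the lower bounds, is the new element.

Section 2 presents the selector and its properties. Section 3 gives the lower bounds, and Section 4 concludes. The proofs are in the Appendix.

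## 2. Selection of derivative estimators

### 2.1. Model and selection approach

We observe $n$ independent copies of $(U,X,Y)\in[0,1]^d\times\mathbb R^p\times\mathbb R$, where
$$Y=X^Ta(U)+\varepsilon,\qquad \mathbb E(X\varepsilon\mid U)=0.\tag{2.1}$$
Thus $a(u)$ is the least squares coefficient given $U=u$. This includes the usual model, in which
$$\mathbb E(\varepsilon\mid U,X)=0.\tag{2.2}$$
Let $f$ be the density of $U$, and define the design matrix function $\Gamma(u)=f(u)\mathbb E(XX^T\mid U=u)$.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L_2$ norm and inner product. For an integer $\nu\ge1$, let $\nabla^\nu w$ be the array of all derivatives of order $\nu$ of all components of $w$, and put $|w|_\nu=\|\nabla^\nu w\|$. The Hölder norm $\|\cdot\|_{C^t}$ uses derivatives up to order $\lceil t\rceil-1$ and is maximized over entries. Fix $0<\alpha<\nu<s$ and $L\ge2$, and assume the following.

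- (A1) $f\le L$, $\max_j|X_j|\le L$ and $\mathbb E(Y^2\mid U,X)\le L$.
- (A2) $\|\Gamma\|_{C^\alpha}\le L$, and the eigenvalues of $\Gamma(u)$ are at least $1/L$.
- (A3) $\|a\|_{C^s}\le L$.
- (A4) The candidates $g_1,\dots,g_M$, $M\ge2$, are fixed $\mathbb R^p$-valued functions in the Sobolev space $H^\nu$, with entries bounded by $L$.

Candidates fitted on an independent sample are covered by conditioning. Let $\mathcal P$ be the class of laws satisfying (2.1) and (A1)–(A3). Let $\mathcal P_0$ be the subclass that also satisfies (2.2).

Put $\rho=1-\alpha/\nu$ and $d_m=d(\rho+\cdots+\rho^m)$, with $d_0=0$. For $0<h\le1$ and $1\le x\le n$, define
$$N(h)=n\prod_{i\ge1}\min\{1,nh^{d\rho^i}\}=\min_{m\ge0}n^{m+1}h^{d_m},\tag{2.3}$$
$$h_m(x)=\left(\frac{x}{n^{m+1}}\right)^{1/(2s+d_m)},\qquad h_*(x)=\max_{m\ge0}h_m(x),\qquad \psi_n(x)=h_*(x)^{s-\nu}.\tag{2.4}$$
Then $h_*(x)$ is the unique solution of $h^{2s}N(h)=x$.

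To compare $g_i$ and $g_j$, set $g=(g_i+g_j)/2$, $w=a-g$ and $F=\nabla^\nu(g_i-g_j)/|g_i-g_j|_\nu$. We have
$$|g_i-a|_\nu^2-|g_j-a|_\nu^2=-2|g_i-g_j|_\nu\,\langle F,\nabla^\nu w\rangle.\tag{2.5}$$
We estimate the last inner product, allowing a bias that is a small multiple of $|w|_\nu$.

**Splitting the sample.** A cube of level $k$ is a dyadic cube of side $2^{-k}$. Let $k_0$ be the least integer with $2^{k_0d}\ge n$, and call the cubes of level $k_0$ base cubes. From the first $\lfloor n/2\rfloor$ observations, form a histogram $\tilde\Gamma$. On each cube $c$ of level $\lfloor k_0/3\rfloor$, it equals the sample mean of $XX^T1\{U\in c\}/|c|$.

Put $Q=\lceil13d/\min(\alpha,1)\rceil$ and $n'=n/(4Q+4)$. From the remaining observations, take disjoint subsamples numbered $0,\dots,Q$, with independent Poisson$(n')$ sizes. Write $\mathbb P_qH$ for the sum of $H$ over subsample $q$, divided by $n'$. If the observations run out or $\tilde\Gamma$ is singular, return $g_1$.

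**Estimating $w$ with small bias.** Let $P_k$ and $\bar P_k$ be the $L_2$ projections onto piecewise polynomials on the cubes of level $k$, of degrees at most $\nu-1$ and $2\nu-2$, respectively. The same symbols denote their kernels. With $Y^g=Y-X^Tg(U)$, define for $k\ge k_0$
$$\hat\mu^q_k(u)=\mathbb P_q\big[P_k(u,U)\tilde\Gamma(U)^{-1}XY^g\big],\qquad \hat\Delta^q_{\le k}(u)=\mathbb P_q\big[\bar P_k(u,U)\tilde\Gamma(U)^{-1}XX^T\big]-I.$$
Put $\hat\Delta^q_{k_0}=\hat\Delta^q_{\le k_0}$, and $\hat\Delta^q_l=\hat\Delta^q_{\le l}-\hat\Delta^q_{\le l-1}$ for $l>k_0$.

Let $\Lambda=\sum_{i=0}^{Q-1}\rho^i$, and fix $\beta$ with $1-\rho<\beta<1/\Lambda$. Given $k$, define $k[k_0]=k$ and
$$k[l]=\min\big\{k,\ \max(k_0,\lceil\rho k+\beta(k-l)\rceil)\big\},\qquad k_0<l\le k.$$
Starting from $W^0_k=0$, set
$$W^q_k=\hat\mu^q_k-P_k\Big[\sum_{l=k_0}^k\hat\Delta^q_l\,W^{q-1}_{k[l]}\Big],\qquad q=1,\dots,Q.\tag{2.6}$$

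The reason for this form is as follows. A component of the design at scale $\delta$ has size $\delta^\alpha$. To compute its product with $w$ to accuracy $\delta^\nu$, we need $w$ only to accuracy $\delta^{\nu-\alpha}$, that is, at scale $\delta^\rho$. The noisiest design components are therefore paired with the coarsest estimates of $w$.

**The comparison statistic.** Fix an integer $r\ge s$, a number $\eta\in(0,1)$ and a finite set $\mathcal H$ of resolutions $h=2^{-J}\le1$. Put
$$x=\log(2M^2|\mathcal H|/\eta),\qquad \tau_h=C_1h^{-\nu}\sqrt{x/N(h)},\qquad K=\max(k_0,\lceil\rho J\rceil+K_0),$$
where the integer $K_0$ and the number $C_1$ are large constants.

On each cube of side $h$, let $S_h$ be the weighted least squares projection onto polynomials of degree at most $r$. The weight is a fixed nonzero, nonnegative smooth bump, rescaled to have compact support inside the cube. On each cube, the adjoint $S_h^*F$ is this bump times a polynomial. Integration by parts therefore gives a smooth function $\phi$ with $\langle\phi,v\rangle=\langle F,S_h\nabla^\nu v\rangle$ for all $v\in H^\nu$.

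With $W=W^Q_K$, define for each base cube $c$
$$Z_c=\int_c\phi^TW+\mathbb P_0\big[1\{U\in c\}\,\phi(U)^T\tilde\Gamma(U)^{-1}X\{Y^g-X^TW(U)\}\big].$$
Let $\bar Z_c$ be $Z_c$ clipped at $\pm\tau_h/(8x)$, and put
$$T_h=\sum_c\bar Z_c-\langle F,(I-S_h)\nabla^\nu g\rangle.\tag{2.7}$$

**Table 1.** The selector.

| Step | Operation |
|---|---|
| 1 | For each pair $(i,j)$ with $\lvert g_i-g_j\rvert_\nu>0$, compute $T_h$ for all $h\in\mathcal H$. |
| 2 | Put $A(h)=\max_{h'\in\mathcal H,\,h'\le h}(\lvert T_h-T_{h'}\rvert-2\tau_{h'})_+$, and let $\hat h$ minimize $A(h)+2\tau_h$. |
| 3 | Put $\hat C_{ij}=-2\lvert g_i-g_j\rvert_\nu T_{\hat h}$. For all other pairs, put $\hat C_{ij}=0$. |
| 4 | Return the candidate $\hat g=g_i$ that minimizes $\max_j\hat C_{ij}$. |

### 2.2. Asymptotic properties of the selector

In this section, constants depend only on $d,p,\nu,\alpha,s,r,L$ and the stated tolerance, and $n$ exceeds such a constant. The choices of $K_0$ and $C_1$ do not depend on $s$. The two propositions are conditional on a histogram with $\|\tilde\Gamma-\Gamma\|_\infty\le n^{-1/Q}$, and they treat the subsamples as exactly Poisson.

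**Proposition 1.** *Under (A1)–(A4), for every $k\ge k_0$,*
$$\|\mathbb EW^Q_k-w\|\le C\big(2^{-k\nu}|w|_\nu+n^{-1}\big),\qquad \sup_u\mathbb E|W^Q_k(u)|^2\le C\prod_{i=0}^{Q-1}2^{d(\rho^ik-k_0)_+}.$$

**Proposition 2.** *Assume (A1)–(A4), and let $\vartheta>0$. If $K_0$ and then $C_1$ are large enough, then for each $h\in\mathcal H$, with probability at least $1-2e^{-x}$,*
$$|T_h-\langle F,\nabla^\nu w\rangle|\le\vartheta|w|_\nu+Ch^{s-\nu}+\tau_h.$$

**Theorem 1.** *Assume (2.1) and (A1)–(A4), and let $\theta>0$. For suitable $K_0$ and $C_1$, with probability at least $1-\eta-1/n$,*
$$|\hat g-a|_\nu\le(1+\theta)\min_j|g_j-a|_\nu+C\min_{h\in\mathcal H}\Big\{h^{s-\nu}+h^{-\nu}\sqrt{x/N(h)}\Big\}.\tag{2.8}$$
*If $x\le n$ and $\mathcal H$ contains the dyadic number in $[h_*(x),2h_*(x))$, the last term is at most $C\psi_n(x)$.*

If $s$ is known, one resolution suffices, and $x\asymp\log M$ for fixed $\eta$. If only $s\le r$ is known, take all dyadic numbers in $[1/n,1]$. Then $x\asymp\log M+\log\log n$.

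### 2.3. Differentiating a pilot fit and allowing unequal smoothness

Theorem 1 confirms a general form of the suggestion in [3] that better pilots yield better derivatives. The pilot need not even be continuous.

**Corollary 1.** *Assume (2.1) and (A1)–(A3), and fix $\eta$. Let $\tilde a$ be any pilot fit that is independent of the sample and has entries bounded by $L$. There is an estimator $\hat g$, which uses neither $s\in(\nu,r]$ nor the error of the pilot, such that with probability at least $1-\eta-1/n$,*
$$|\hat g-a|_\nu\le C\|\tilde a-a\|^{1-\nu/s}+C\psi_n(\log\log n).$$
*Here $C$ also depends on $\eta$.*

For a scalar index, and more generally for $d\le2\nu$, each coefficient can be treated at its own smoothness.

**Corollary 2.** *Let $d\le2\nu$ and $x\le n$. Assume (2.1), (A1), (A2), $|a|_\nu\le L$ and $\|a_p\|_{C^s}\le L$. Given scalar candidates $g_j$ satisfying (A4), apply the selector to $(0,\dots,0,g_j)^T$, with $\mathcal H$ the dyadic numbers in $[n^{-1/d},1]$. With probability at least $1-\eta-1/n$,*
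$$|\hat g_p-a_p|_\nu\le(1+\theta)\min_j|g_j-a_p|_\nu+C(x/n)^{(s-\nu)/(2s)}.$$

## 3. Optimality of the selection rate

### 3.1. Lower bounds

The lower bounds allow any estimator $\hat D$ of $\nabla^\nu a$, whether or not it is one of the candidates. They also allow any fixed leading constant $C_0\ge1$.

**Theorem 2.** *Let $\bar m=\max(1,p-1)$. There is $c>0$ with the following property. For all large $n$ and every integer $1\le x\le n^{d/(2s+d)}$, there are $M=2^x$ smooth candidates satisfying (A4) such that*
$$\inf_{\hat D}\sup_{P\in\mathcal P}P\Big(\|\hat D-\nabla^\nu a\|\ge C_0\min_j|g_j-a|_\nu+c\max_{0\le m\le\bar m}h_m(x)^{s-\nu}\Big)\ge\frac14.\tag{3.1}$$
*For every $p$, the same statement holds over $\mathcal P_0$ with $\bar m=1$.*

Define
$$m_*=\min\{m\ge0:(m+1)d\rho^{m+1}\le2s+d_m\},\qquad \kappa=\frac{m_*+1}{2s+d_{m_*}}.\tag{3.2}$$
Then $\kappa d\rho^i>1$ for $1\le i\le m_*$, and $\kappa d\rho^i\le1$ for $i>m_*$. By (2.3), $h_*(1)=n^{-\kappa}$. Since $h_*(x)\ge n^{-\kappa}$, the factors with $i>m_*$ in $N(h_*(x))$ equal one. Hence the maximum in (2.4) is always attained at some $m\le m_*$.

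The next theorem shows that the later phases also occur under the usual error condition (2.2).

**Theorem 3.** *For every $\gamma>0$ there is $p_0=p_0(\gamma,d,\nu,\alpha,s)$ with the following property. For each fixed $p\ge p_0$ and all large $n$, there are two smooth candidates satisfying (A4) such that*
$$\inf_{\hat D}\sup_{P\in\mathcal P_0}P\Big(\|\hat D-\nabla^\nu a\|\ge C_0\min_j|g_j-a|_\nu+n^{-\kappa(s-\nu)-\gamma}\Big)\ge\frac14.$$

### 3.2. The optimal rate and its phases

Theorems 1 and 2, with the observation after (3.2), give the following result.

**Corollary 3.** *Let $1\le\log_2M\le n^{d/(2s+d)}$. Fix a leading constant greater than one and a failure probability below $1/4$. The smallest possible remainder has exact order $\psi_n(\log_2M)$*

1. *over $\mathcal P$, if $p>m_*$;*
2. *over both $\mathcal P$ and $\mathcal P_0$, for every $p$, if $m_*\le1$.*

The condition $m_*\le1$ is equivalent to $d\rho(2\rho-1)\le2s$. It holds in every dimension when $\alpha\ge\nu/2$, for example for second derivatives with a Lipschitz design. Also, for fixed $M$, in either class and for every $p$, the dimension-free remainder $n^{-(s-\nu)/(2s)}$ is attainable if and only if $d(1-\alpha/\nu)\le2s$.

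To describe all the phases, put $t_m=(m+1)\rho^{m+1}-\sum_{i=1}^m\rho^i$. This sequence is strictly decreasing, and for $m\ge1$ we have $m_*=m$ exactly when $t_m\le2s/d<t_{m-1}$. Each $t_m$ tends to one as $\rho\to1$, so every phase occurs. Table 2 gives an example.

**Table 2.** Optimal remainder over $\mathcal P$ for $\nu=2$, $s=3$, $\alpha=1/2$, $p\ge3$ and fixed $M$.

| Dimension | $m_*$ | Remainder |
|---|---|---|
| $d\le8$ | 0 | $n^{-1/6}$ |
| $8<d\le16$ | 1 | $n^{-8/(24+3d)}$ |
| $d>16$ | 2 | $n^{-16/(32+7d)}$ |

**Remark 1.** We always have $\kappa\ge1/\max(2s,d)$. For fixed $M$, the remainder is thus polynomially smaller than the estimation rate $n^{-(s-\nu)/(2s+d)}$ of Stone [22]. Designs with $\nu$ or more derivatives fall in the first phase, as one sees by taking $\alpha$ close to $\nu$.

## 4. Conclusions

Under (A1)–(A4), hold-out data can select among derivative estimators of any order with leading constant arbitrarily close to one. The cost is determined by the effective sample size (2.3), and it is optimal in the cases of Corollary 3.

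Two cases with $m_*\ge2$ remain open: the exact rate over $\mathcal P$ when $p\le m_*$, and the exact rate over $\mathcal P_0$ for fixed $p$. The selector uses $\alpha$ and $L$, and its constants are conservative. We make no claim about its finite-sample performance.

## Appendix: Proofs of the theorems

The constants $C$ and $c$ may change from line to line. We use two standard Sobolev inequalities, both obtained by scaling from the unit cube:
$$\|v-P_kv\|\le C2^{-k\nu}|v|_\nu,\qquad |v|_l\le C\big(\delta^{-l}\|v\|+\delta^{\nu-l}|v|_\nu\big).\tag{A.1}$$
In the second, $0\le l<\nu$ and the norms are taken on a cube of side $\delta$. We also use the fact that a function whose derivatives of each order $j\le\lceil t\rceil$ are $O(\delta^{-j})$, with $\delta\le1$, has $C^t$ norm $O(\delta^{-t})$.

### A1. Proof of Proposition 1

Put $\zeta=n^{-1/Q}$ and $\Delta=\tilde\Gamma^{-1}\Gamma-I$. Then $\|\Delta\|_\infty\le C\zeta$, and $\Delta$ has bounded $C^\alpha$ norm on each base cube. The means $\Delta_l=\mathbb E\hat\Delta^q_l$ satisfy
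$$\sum_{l=k_0}^k\Delta_l=\bar P_k\Delta,\qquad \|\Delta_{k_0}\|_\infty\le C\zeta,\qquad \|\Delta_l\|_\infty\le C2^{-l\alpha}\quad(l>k_0).$$
In particular, $\sum_l\|\Delta_l\|_\infty\le C\zeta$.

*Bias.* By (2.1), $\mathbb E\hat\mu^q_k=P_k[(I+\Delta)w]$. Write $w^q_k=\mathbb EW^q_k$. Independence of the subsamples gives
$$w^q_k-P_kw=P_k\Big[\sum_{l=k_0}^k\Delta_l\big(w-w^{q-1}_{k[l]}\big)+(\Delta-\bar P_k\Delta)(w-P_kw)\Big].$$
Here we used $P_k[(\Delta-\bar P_k\Delta)P_kw]=0$, which follows from the degree of $\bar P_k$. For $l>k_0$,
$$2^{-l\alpha}2^{-\nu k[l]}\le2^{-k\nu}\big\{2^{-l\alpha}+2^{-(\nu\beta-\alpha)(k-l)}\big\}.$$
The sum of the braces over $l$ is bounded, because $\nu\beta>\alpha$. Starting from $\|w\|\le C$, induction on $q$ and (A.1) give
$$\|w-w^q_k\|\le C\big(2^{-k\nu}|w|_\nu+\zeta^q\big).$$
Since $\zeta^Q=1/n$, the first claim follows.

*Second moment.* If $H$ vanishes unless $U$ lies in a given base cube, the Poisson variance formula and the Cauchy–Schwarz inequality give
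$$\mathbb E|\mathbb P_qH|^2=|\mathbb EH|^2+\mathbb E|H|^2/n'\le C\,\mathbb E|H|^2/n.\tag{A.2}$$
Thus $\hat\mu^q_l(u)$ and $\hat\Delta^q_l(u)$ have second moments at most $C2^{d(l-k_0)}$.

Let $V^q_k=\sup_u(\mathbb E|W^q_k(u)|^2)^{1/2}$. Since $\int|P_k(u,v)|\,dv\le C$, independence and Minkowski's inequality yield
$$V^q_k\le C2^{d(k-k_0)/2}+C\sum_{l=k_0}^k2^{d(l-k_0)/2}V^{q-1}_{k[l]}.$$
Put $v_q(y)=\sum_{i=0}^{q-1}(\rho^iy-k_0)_+$. This function is nondecreasing and $\Lambda$-Lipschitz, and it vanishes for $y\le k_0$. Also $v_q(k)=k-k_0+v_{q-1}(\rho k)$. Hence, for $l>k_0$,
$$l-k_0+v_{q-1}(k[l])\le v_q(k)-(1-\Lambda\beta)(k-l)+\Lambda.$$
For $l=k_0$, the left side is at most $v_q(k)$. Since $\Lambda\beta<1$, the sum over $l$ is geometric. Induction gives $V^q_k\le C2^{dv_q(k)/2}$. ∎

### A2. Proof of Proposition 2

Equivalence of norms on polynomials gives, on every cube of side $h$,
$$\|S_h^*F\|\le C\|F\|,\qquad \|\phi\|\le Ch^{-\nu}\|F\|.\tag{A.3}$$
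Taylor's theorem gives $\|(I-S_h)\nabla^\nu a\|\le Ch^{s-\nu}$. Moreover,
$$\langle F,\nabla^\nu w\rangle=\langle\phi,w\rangle+\langle F,(I-S_h)\nabla^\nu a\rangle-\langle F,(I-S_h)\nabla^\nu g\rangle.$$
It therefore remains to compare $\sum_c\bar Z_c$ with $\langle\phi,w\rangle$.

*Bias.* With $z=w-\mathbb EW$, we have $\sum_c\mathbb EZ_c=\langle\phi,w\rangle+\langle\phi,\Delta z\rangle$. Proposition 1 and (A.3) give
$$|\langle\phi,\Delta z\rangle|\le C\zeta h^{-\nu}\big(2^{-K\nu}|w|_\nu+n^{-1}\big).\tag{A.4}$$
If $K\ge J$, this is at most $C\zeta|w|_\nu+Ch^{-\nu}/n$.

Suppose $K<J$. On each cube of side $h$, let $\Delta^\circ$ be the Taylor polynomial of $\Delta$ of degree $\lceil\alpha\rceil-1$. Then $|\Delta-\Delta^\circ|\le Ch^\alpha$, $|\Delta^\circ|\le C\zeta$, and the derivatives of $\Delta^\circ$ are bounded. On each cube of level $K$, we have $\nabla^\nu z=\nabla^\nu w$.

Integrate $\phi^T\Delta^\circ z$ by parts on each cube of side $h$, and apply Leibniz's rule and (A.3). With derivatives of $z$ taken within the cubes of level $K$, this gives
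$$|\langle\phi,\Delta z\rangle|\le C\Big(\zeta|w|_\nu+\sum_{l<\nu}|z|_l+h^{\alpha-\nu}\|z\|\Big).$$
By (A.1), the middle sum is at most $C(2^{K(\nu-1)}\|z\|+2^{-K}|w|_\nu)$. Also $h^{\alpha-\nu}2^{-K\nu}\le2^{-K_0\nu}$. In both cases, Proposition 1 therefore yields
$$|\langle\phi,\Delta z\rangle|\le C(\zeta+2^{-k_0}+2^{-K_0\nu})|w|_\nu+Ch^{-\nu}/n,$$
with $C$ independent of $K_0$. For large $K_0$, $C_1$ and $n$, this is at most $\vartheta|w|_\nu+\tau_h/2$.

*Deviation.* Proposition 1 and the definition of $K$ give $\sup_u\mathbb E|W(u)|^2\le Cn/N(h)$. By (A.2), applied conditionally on $W$, and the Cauchy–Schwarz inequality,
$$\sum_c\mathbb EZ_c^2\le C\|\phi\|^2/N(h)\le B^2,\qquad B=\tau_h/(8\sqrt x),$$
provided $C_1$ is large. Each $Z_c$ depends only on the Poisson points in $c$, so the $Z_c$ are independent.

Clipping at $B/\sqrt x$ changes the total mean by at most $B\sqrt x$. By Bernstein's inequality, the clipped sum is within $3B\sqrt x$ of its mean with probability at least $1-2e^{-x}$. These two errors sum to $\tau_h/2$. ∎

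### A3. Proof of Theorem 1 and Corollaries 1 and 2

By Hoeffding's inequality, all entries of the sample means of $XX^T1\{U\in c\}$ used in $\tilde\Gamma$ are within $n^{-5/12}$ of their expectations, except with probability $Cn\exp(-cn^{1/6})$. The histogram cubes have volume of order $n^{-1/3}$. On this event,
$$\|\tilde\Gamma-\Gamma\|_\infty\le C\big(n^{-1/12}+n^{-\min(\alpha,1)/(3d)}\big)\le n^{-1/Q}.$$
The Poisson sizes total more than $n/2$ with probability at most $e^{-cn}$. Hence, with probability at least $1-\eta-1/n$, the conclusion of Proposition 2 holds for all pairs and all $h\in\mathcal H$.

Fix a pair, and put $b(h)=\vartheta|w|_\nu+Ch^{s-\nu}$. Since $b$ increases and $\tau_h$ decreases in $h$, we have $A(h)\le2b(h)$. For every $h\in\mathcal H$,
$$|T_{\hat h}-T_h|\le A(h)+2\tau_h+A(\hat h)+2\tau_{\hat h}\le4b(h)+4\tau_h.$$
Thus the error of $T_{\hat h}$ is at most $5(\vartheta|w|_\nu+e)$, where $e=\min_h(Ch^{s-\nu}+\tau_h)$.

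Write $\ell_j=|g_j-a|_\nu$. Using (2.5), $|w|_\nu\le(\ell_i+\ell_j)/2$ and $|g_i-g_j|_\nu\le\ell_i+\ell_j$, we obtain
$$|\hat C_{ij}-(\ell_i^2-\ell_j^2)|\le t(\ell_i^2+\ell_j^2)+e',\qquad t=11\vartheta,\quad e'=50e^2/\vartheta.$$
Take $t<1$. Let $i$ be the selected index and $o$ the best index. Then
$$(1-t)\ell_i^2-(1+t)\ell_o^2-e'\le\hat C_{io}\le\max_j\hat C_{oj}\le2t\ell_o^2+e'.$$
For small $\vartheta$, this gives (2.8). The last claim of the theorem follows from $h^{2s}N(h)\ge x$ for $h\ge h_*(x)$. ∎

*Proof of Corollary 1.* For each dyadic $t\in[1/n,1]$, take a smooth partition of unity $\{\chi_c\}$ subordinate to the doubled cubes of side $t$, with derivatives of order $j$ bounded by $Ct^{-j}$. Put $G_tv=\sum_c\chi_c\,\pi_c(v)$, where $\pi_c(v)$ is the least squares polynomial of degree at most $r$ on $c$. Equivalence of norms and Taylor's theorem give
$$\|G_tv\|_\infty\le C\|v\|_\infty,\qquad |G_tv|_\nu\le Ct^{-\nu}\|v\|,\qquad |G_ta-a|_\nu\le Ct^{s-\nu}.$$
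The best of the $O(\log n)$ candidates $G_t\tilde a$ thus has error at most $C(\|\tilde a-a\|^{1-\nu/s}+n^{-(s-\nu)})$. Apply Theorem 1 with $L$ enlarged and with all dyadic resolutions in $[1/n,1]$. ∎

*Proof of Corollary 2.* Here $F$ involves only coordinate $p$, so the Taylor bound in A2 uses only the smoothness of $a_p$. The function $a$ is bounded by (A1) and (A2). For $h\in\mathcal H$, we have $N(h)=n$, $K\ge J$ and $2^{-K\nu}\le n^{-1/2}$. Since $|w|_\nu\le|w_p|_\nu+L$, (A.4) is at most $C\zeta|w_p|_\nu+Ch^{-\nu}n^{-1/2}$.

Proposition 2 therefore holds with $|w_p|_\nu$ in place of $|w|_\nu$. Repeat the proof of Theorem 1 with $\ell_j=|g_j-a_p|_\nu$, and take $h\asymp(x/n)^{1/(2s)}$. ∎

### A4. Proof of Theorem 2

Let $m$ maximize $h_m=h_m(x)$ over $0\le m\le\bar m$. If $m\ge1$, then $h_m\ge h_{m-1}$, which implies $nh_m^{d\rho^m}\le1$. We choose three constants in order: a small $c_1$, a large $\Theta\ge4$ and a small $c_2$.

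*Scales.* Let $\delta_0=h$ be the dyadic number in $(c_2h_m/2,c_2h_m]$. For $i<m$, let $\delta_{i+1}$ be the dyadic number in $[\Theta\delta_i^\rho,2\Theta\delta_i^\rho)$. Then $\delta_i\le C_\Theta h^{\rho^i}$. If $m\ge1$ and $c_2$ is small, $n\delta_m^d\le1$.

Call the dyadic cubes of side $\delta_i$ the $i$-cells. There are at least $x$ cells of the largest size; for $m=0$, this uses $x\le n^{d/(2s+d)}$. Divide them into $x$ groups, each of volume between $1/(2x)$ and $2/x$.

Fix a smooth bump $0\le b\le1$ supported inside the unit cube, equal to one on $[1/4,3/4]^d$, and symmetric under $u_1\mapsto1-u_1$. For $1\le i\le m$, let $b_i$ be a rescaled copy of $b$ on each $i$-cell. Define $b_0$ in the same way from $\partial_1b/\|\partial_1b\|_\infty$.

For $\sigma\in\{\pm1\}^x$, let $\lambda_0(u)$ be the sign that $\sigma$ assigns to the group containing $u$. For $1\le i\le m$, let $\lambda_i(u)$ be independent random signs on the $i$-cells. Put $\lambda_{m+1}=b_{m+1}=1$, and define
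$$e_i=\xi_i\lambda_i\lambda_{i+1}b_ib_{i+1}\quad(0\le i\le m),\qquad \xi_i=c_1\delta_i^\alpha\quad(i<m),\qquad \xi_0\cdots\xi_m=c_1h^s.$$
With $\bar\xi_i=\xi_i\cdots\xi_m$, set
$$w_i=e_i\cdots e_m=\bar\xi_i\,\lambda_ib_i\,b_{i+1}^2\cdots b_m^2.$$
The choice of scales gives $\bar\xi_{i+1}\delta_{i+1}^{-\nu}\le\bar\xi_i\delta_i^{-\nu}/(c_1\Theta^\nu)$. Hence, for large $\Theta$,
$$\xi_i\le c_1,\qquad \|w_i\|_{C^s}\le Cc_1,\qquad \sum_{i=1}^m|w_i|_\nu\le C\Theta^{-\nu}h^{s-\nu}.\tag{A.5}$$

*Laws.* Number the covariates from zero. We specify densities of $(U,V,Y)$ relative to the uniform law on $[0,1]^d\times\{\pm1\}^p\times\{\pm1\}$.

If $m\ne1$, then $p\ge m+1$. Let $\Gamma$ agree with the identity matrix except that, for $i<m$,
$$\Gamma_{i,i+1}=\Gamma_{i+1,i}=-e_i,\qquad \Gamma_{i+1,i+1}=1+e_i^2.$$
Its diagonal does not depend on any signs. Put $X_i=\Gamma_{ii}(U)^{1/2}V_i$, and use the density
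$$1-\sum_{i<m}\frac{e_iV_iV_{i+1}}{(\Gamma_{ii}\Gamma_{i+1,i+1})^{1/2}}+\frac{e_mV_mY}{\Gamma_{mm}^{1/2}}.$$
Then $U$ is uniform and $\mathbb E(XX^T\mid U)=\Gamma$. The vector $\mathbb E(XY\mid U)$ has entry $e_m$ in position $m$ and zeros elsewhere. Since $w_i=e_iw_{i+1}$ for $i<m$, direct multiplication shows that $a=(w_0,\dots,w_m,0,\dots,0)^T$. When $m=0$, (2.2) holds.

If $m=1$, put $X=V$ and use the density
$$(1-e_0)\{1+(w_0+w_1)V_0Y\}=1-e_0+(1-e_0^2)e_1V_0Y.$$
By symmetry, $e_0$ integrates to zero on each 1-cell. Here $\Gamma=(1-e_0)I$, $a=(w_0+w_1,0,\dots,0)^T$, and (2.2) holds.

For small $c_1$, all these laws satisfy (A1)–(A3). Every $m$-cell has probability $\delta_m^d$, and the density has the form
$$1+\sum_{i=0}^m\lambda_i\lambda_{i+1}A_i,\qquad |A_i|\le\xi_i,\qquad \sum_i\xi_i\le\tfrac12,\tag{A.6}$$
where the $A_i$ do not depend on the signs. The candidates are $g_\sigma=(w_0,0,\dots,0)^T$. They depend on $\sigma$ alone.

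*Information.* Mix the $n$-sample laws over $\lambda_1,\dots,\lambda_m$. We bound the Kullback–Leibler divergence when one coordinate of $\sigma$ is flipped. For $m=0$, it is at most $Cnh^{2s}/x$.

For $m\ge1$, condition on the $m$-cell of each observation. The mixture then factorizes over these cells. In a cell with $k$ observations, let $q_\pm$ be the conditional mixture density when $\lambda_0=\pm1$. By (A.6), $q_\pm\ge2^{-k}$.

Expand the product of (A.6) over the observations. A term is specified by disjoint sets $I_0,\dots,I_m$, where $I_i$ lists the observations that contribute $A_i$. It survives in $q_+-q_-$ only if $|I_0|$ is odd and, for each $i\ge1$, every $i$-cell contains an even number of points of $I_{i-1}\cup I_i$. In that case, $I_0,\dots,I_i$ have the same parity in every $i$-cell.

Choose nested cells, one of each size $\delta_m,\dots,\delta_1$, that each contain an odd number of points of $I_0$. We obtain distinct indices $j_i\in I_i$ such that $U_{j_i}$ lies in the same $i$-cell as $U_{j_0}$, for $1\le i\le m$. Let $\mathcal N$ count the tuples of distinct indices with this spatial property. Then
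$$|q_+-q_-|\le2h^s\mathcal N(3/2)^k.$$
Since $\mathcal N\le k^{m+1}$,
$$\int\frac{(q_+-q_-)^2}{q_-}\le Ch^{2s}5^k\,k(k-1)\cdots(k-m)\prod_{i=1}^m(\delta_i/\delta_m)^d.$$
The count $k$ is binomial with mean $n\delta_m^d\le1$, so $\mathbb E[5^kk(k-1)\cdots(k-m)]\le C(n\delta_m^d)^{m+1}$. Summing over the cells in one group bounds the divergence by
$$\frac{Cnh^{2s}}{x}\prod_{i=1}^m(n\delta_i^d)\le C_\Theta\,\frac{n^{m+1}h^{2s+d_m}}{x}\le C_\Theta c_2^{2s}.$$
For small $c_2$, neighbouring mixtures are therefore within total variation distance $1/4$, for every $m\ge0$.

*Conclusion.* Give $\sigma$ the uniform prior, and let $\hat\sigma$ minimize $\|\hat D-\nabla^\nu g_\sigma\|$. By Assouad's argument [23], each coordinate is misclassified with probability at least $3/8$. Hence at least $x/8$ coordinates are misclassified with probability at least $2/7$.

On a union of 0-cells filling a fraction $2^{-dm}$ of each $m$-cell, $w_0=\pm c_1h^sb_0$. On the above event, it follows that
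$$\|\hat D-\nabla^\nu g_\sigma\|\ge\tfrac12|g_{\hat\sigma}-g_\sigma|_\nu\ge c_3h^{s-\nu},$$
with $c_3$ independent of $\Theta$. By (A.5), we can choose $\Theta$ so that $(C_0+1)|a-g_\sigma|_\nu\le c_3h^{s-\nu}/2$. This proves (3.1). For $m\le1$, all the laws used belong to $\mathcal P_0$. ∎

### A5. Proof of Theorem 3

By Theorem 2, we may assume $m=m_*\ge2$. For a constant $B$ to be chosen, put
$$R=n^{\gamma/(2B(s-\nu))},\qquad \delta_0=h=R^{-B}n^{-\kappa},\qquad \delta_i=R^{m^2}h^{\rho^i}\quad(1\le i\le m).$$
Recall that $\kappa d\rho^m>1$ and $\kappa(2s+d_m)=m+1$. We can thus choose $B$, depending only on $d,\nu,\alpha,s$, so that
$$n\delta_m^d\le R^{-2},\qquad R^{m^2}h^s\le1,\qquad R^{m^2+1}nh^{2s}\prod_{i=1}^m(n\delta_i^d)\to0.\tag{A.7}$$
Next, fix integers $D$ and $k_*$ with $nR^{m^2+1-D/2}\to0$ and $nR^{1-k_*}\to0$. Finally, fix a small $c_1$. Multiplicative constants below may depend on these choices.

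*Covariates and states.* Let $t$ range over the torus $(\mathbb R/2\pi\mathbb Z)^D$. Let $\chi(t)$ list the real orthonormal trigonometric basis with frequencies in $\{-m,\dots,m\}^D$. We take $X=\chi(t)$ and $p_0=(2m+1)^D$. For larger $p$, append independent signs with zero coefficients.

Partition $[0,1]^d$ into equal cubic cells whose side is of order $\delta_m$, with a large constant. Let $\lambda$ be $n$ times the volume of a cell, so that $\lambda\le1/R$ for large $n$.

Write $z=(u,t)$. A *state* on a cell is a pair of functions $(q,\mu)$ with $\mu(z)=\chi(t)^Ta(u)$. It defines the intensity $q(z)\{1+y\mu(z)\}$ relative to Lebesgue measure in $u$ and the uniform laws of $t$ and $y=\pm1$. After normalization over all cells, such intensities satisfy (2.2).

*Step 1: cancelling a signal at the observations.* Work in one cell, and let $b$ be the bump of A4 rescaled to it. Put
$$v_0(z)=c_1h^sb(u)\sin(u^{(1)}/h),\qquad \varphi(t)=\sum_{j=1}^D(1-\cos t^{(j)}),\qquad \omega(t)=\int_0^Re^{-y\varphi(t)}\,dy,$$
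where superscripts denote coordinates. The Fourier coefficients of $e^{-y\varphi}$ are nonnegative and sum to one, so those of $\omega$ have absolute sum $R$. Also $\varphi\omega=1-e^{-R\varphi}$ and $\int e^{-2R\varphi}\le CR^{-D/2}$.

Let $\mathcal K$ be smooth and supported in the unit ball, with $\mathcal K(0)=1$. For $1\le i\le m$, define
$$v_i(z;z_0,\dots,z_{i-1})=-v_{i-1}(z_{i-1};z_0,\dots,z_{i-2})\,\mathcal K\Big(\frac{u-u_{i-1}}{\delta_i}\Big)\prod_{l=0}^{i-2}\varphi(t-t_l)\,\omega(t_{i-1}-t_l).$$
Given $k\le k_*$ points $z_1,\dots,z_k$, let $v$ be the sum of $v_i(\cdot\,;z_{j_0},\dots,z_{j_{i-1}})$ over $1\le i\le m$ and all tuples of distinct indices.

Evaluate $v_0+v$ at $z_j$. A term vanishes if $j\in\{j_0,\dots,j_{i-2}\}$. A term with $j=j_{i-1}$ equals the corresponding term of order $i-1$ multiplied by $-\prod_{l\le i-2}(1-e^{-R\varphi(t_j-t_{j_l})})$. The only unpaired terms have order $m$ and do not contain the index $j$. Since $|v_i|\le CR^{m^2/2}h^s$,
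$$|(v_0+v)(z_j)|\le CR^{m^2/2}h^s\Big(\sum_{l\ne j}e^{-R\varphi(t_j-t_l)}+1_{\mathcal C}\Big).\tag{A.8}$$
Here $\mathcal C$ is the set of configurations containing distinct indices $j_0,\dots,j_m$ with $|u_{j_i}-u_{j_{i-1}}|\le\delta_i$ for $1\le i\le m$.

*Step 2: realizing the correction by states.* Take a second bump, supported inside the cell and equal to one within distance $m\delta_m$ of the support of $b$. Multiplying $v_i$ by this bump in each spatial variable leaves it unchanged.

Expand $\mathcal K$, $\varphi$ and $\omega$ in Fourier form, and take real and imaginary parts. This gives a representation
$$v_i(z;z_0,\dots,z_{i-1})=\int\chi(t)^Tw(u)\prod_{l<i}\phi_l(z_l)\,d\Lambda_i,$$
where $\Lambda_i$ is a signed measure on tuples $(w,\phi_0,\dots,\phi_{i-1})$ of smooth functions supported inside the cell. We normalize these functions so that
$$\sup_t\|\phi_l(\cdot,t)\|_{C^\alpha}\le c_1,\qquad \|w\|_{C^s}+h^{\nu-s}\|\nabla^\nu w\|_\infty\le c_1.$$
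The factor in $z_l$ varies at scale $\delta_l$, and the factor in $z$ varies at scale $\delta_i\ge h$. Their norms grow polynomially in the Fourier variables of $\mathcal K$, whose transform decays rapidly. The total variation therefore satisfies
$$\|\Lambda_i\|\le CR^{m^2/2}h^\nu\delta_i^{-\nu}\prod_{l<i}\delta_l^{-\alpha}\le CR^{-m^2/2}=o(1).$$
The second inequality uses $\nu\rho^i+\alpha\sum_{l=0}^{i-1}\rho^l=\nu$.

For each tuple, consider the states $q=1+\sum_{l<i}\tau_l\phi_l$ and $\mu=\tau\chi^Tw$. Let $\Phi$ be a polynomial of degree at most $k_*$ in the values of its argument at $z_1,\dots,z_k$. The derivative $\partial_\tau\partial_{\tau_0}\cdots\partial_{\tau_{i-1}}$ at zero of $\prod_jq(z_j)\Phi(\mu_0+\mu)$ is
$$\sum_{j_0,\dots,j_{i-1}\text{ distinct}}\ \prod_{l<i}\phi_l(z_{j_l})\ \partial_{\chi^Tw}\Phi(\mu_0),$$
where the last factor is a directional derivative.

Replace each derivative in a $\tau$ variable by a fixed difference formula with nodes in $[-1,1]$ that is exact up to degree $k_*$. Integrate against $\Lambda_i$, and sum over $i$. We obtain a signed measure $\Xi$ on states with $\|\Xi\|=o(1)$ and
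$$\int\prod_jq(z_j)\,\Phi(\mu_0+\mu)\,d\Xi=\partial_v\Phi(\mu_0).$$

Convolve measures on states by multiplying the $q$'s and adding the $\mu$'s. With $\delta$ denoting a point mass, put
$$\Pi_\pm=\delta_{(1,\pm v_0)}*\sum_{j=0}^{k_*}\frac{(\pm\Xi)^{*j}}{j!}.$$
Taylor's formula is exact for polynomials. Thus, for $0\le k\le k_*$,
$$\int\prod_{j=1}^kq(z_j)\{1+y_j\mu(z_j)\}\,d\Pi_\pm=\prod_{j=1}^k\{1\pm y_j(v_0+v)(z_j)\}.\tag{A.9}$$
In particular, $\Pi_\pm$ has total mass one. Define
$$\Omega=|\Pi_+-\delta_{(1,v_0)}|+|\Pi_--\delta_{(1,-v_0)}|+R^{-1}\delta_{(1,0)},\qquad \pi_\pm=\frac{\Pi_\pm+\Omega}{1+\|\Omega\|}.$$
The $\pi_\pm$ are probability measures, and they give mass $1-o(1)$ to $(1,\pm v_0)$.

Draw states independently in the cells from $\pi_+$ or from $\pi_-$. Every state is built from a bounded number of perturbations of norm at most $Cc_1$, all supported inside the cell. For small $c_1$, we thus have $|q-1|\le1/4$ and $|\mu|\le1/2$, and the normalized laws belong to $\mathcal P_0$.

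*Step 3: information.* Observe a Poisson process with intensity $2nq(1+y\mu)$. In one cell, write $H=q(1+y\mu)-1$, so that $|H|\le1$. Let $\mathcal L_H$ be the likelihood ratio relative to the state $(1,0)$. The identity $\mathbb E\mathcal L_H\mathcal L_{H'}=\exp(2n\int HH')$ gives
$$\mathbb E\Big(\int\mathcal L_H\,d(\Pi_+-\Pi_-)\Big)^2=\sum_{k\ge1}\frac{(2n)^k}{k!}\Big\|\int H^{\otimes k}\,d(\Pi_+-\Pi_-)\Big\|^2.$$
The terms with $k>k_*$ total at most $C\lambda^{k_*+1}$. For $k\le k_*$, expand $H^{\otimes k}$ over subsets of the points, and apply (A.9) and (A.8) to each subset. These terms total at most
$$C\lambda R^{m^2}h^{2s}\Big\{R^{-D/2}+\prod_{i=1}^m(n\delta_i^d)\Big\}.$$
Both mixture likelihoods are at least $1/(2R)$, because of the atom at $(1,0)$. There are $n/\lambda$ cells. The squared Hellinger distance between the full mixtures is therefore at most
$$CnR^{m^2+1}h^{2s}\Big\{R^{-D/2}+\prod_{i=1}^m(n\delta_i^d)\Big\}+CnR^{1-k_*}.$$
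This tends to zero by (A.7) and the choice of $D$ and $k_*$.

With probability $1-o(1)$, uniformly over states, the process contains at least $n$ points. A random selection of $n$ of them is then an independent sample from the normalized law. Hence the two $n$-sample mixtures are at total variation distance $o(1)$.

*Step 4: conclusion.* Let $g$ be the coefficient vector that represents $v_0$ in every cell, and use the candidates $\pm g$. Then $|g|_\nu\ge ch^{s-\nu}$. Every state has $\|\nabla^\nu a\|_\infty\le Ch^{s-\nu}$, and only a fraction $o_P(1)$ of the cells differ from $(1,\pm v_0)$. Thus $|a\mp g|_\nu=o_P(h^{s-\nu})$ under the respective priors.

Since $h^{s-\nu}=n^{-\kappa(s-\nu)-\gamma/2}$, the remainder in the theorem is $o(h^{s-\nu})$. Outside the event in the theorem, choosing the nearer of $\pm\nabla^\nu g$ to $\hat D$ therefore identifies the prior, except with probability $o(1)$. Every test has average error $1/2-o(1)$, which proves the claim. ∎
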